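\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}
\newcommand{\UCB}{\mathrm{UCB}}
\newcommand{\LCB}{\mathrm{LCB}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}

\title{Stability in Two-Sided Bandits: A Short Proof of Convergence from a Single Potential}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorem of Pokharel and Das that OCA-UCB, an algorithm for repeated matching when the arms' preferences are private, converges to stability as CA-UCB does. The existing argument reduces the theorem to the analysis of CA-UCB. Ours treats both algorithms at once with one potential function, and it improves the bound on the number of unstable rounds from order $\log^2T$ to order $\log T$. We then consider PCA-UCB, their algorithm for arms that must also learn. Its convergence theorem is false as stated, because a market with two players and two arms can freeze at an unstable matching. The same potential proves convergence on every run in which players do not persistently underrate their chances, up to a null set, and with probability one after a threshold in the algorithm is changed.
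\end{abstract}

\section{Introduction}

The theory of stable matching, beginning with Gale and Shapley \cite{GS}, takes the preferences of the participants as given. In the two-sided bandit model of Das and Kamenica \cite{DK}, the participants discover their preferences by being matched, and one asks whether the market becomes stable while they learn. Protocols organized into phases of exploration and deferred acceptance now have strong guarantees \cite{KL,ZF,CGZ}. This paper concerns a simpler kind of behavior, in which each player just proposes to the most promising arm that it expects to win.

The basic algorithm of this kind is CA-UCB, due to Liu, Ruan, Mania and Jordan \cite{LRMJ}. It assumes that the arms' preferences are public. Its analysis combines a theorem of Abeledo and Rothblum on paths to stability \cite{AR} with a study of time windows that are free of ranking mistakes, and it bounds the expected number of unstable rounds by $O(\log^2T)$. Kong, Yin and Li \cite{KYL} obtain the same order for Thompson sampling. Pokharel and Das \cite{PD} remove the assumption of public preferences. Their algorithm OCA-UCB, whose optimistic initialization is also sketched in a footnote of \cite{LRMJ}, learns the arms' rankings from lost conflicts. They argue that wrong beliefs are eventually corrected or harmless, and then invoke the theorem for CA-UCB. This is the one theorem of the February 2023 version of \cite{PD}. The revised version adds a convergence claim for a second algorithm, PCA-UCB, in which the arms learn too.

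\subsubsection*{Contributions:}
First, we prove the OCA-UCB theorem from scratch, with a stronger bound (Theorem~\ref{thm:oca}). Call a round a \emph{slip} if exactly one player reconsiders its proposal and fails to pick its true best response. The potential
\[
\gamma^{\,\text{distance to a stable matching}}+\gamma^{-1}\cdot(\text{number of slips so far})
\]
rises in expectation whenever the market is unstable, for a suitable constant $\gamma$. Slips are few, since each one either reveals a comparison or samples an arm that has few samples. The proof needs no time windows, no analysis of which beliefs get corrected, and no outside theorem about matchings or bandits.

Second, we examine PCA-UCB. We cannot prove its convergence theorem as stated, because it is false (Theorem~\ref{thm:deadlock}). We prove convergence under a hypothesis weaker than the favorable event used in \cite{PD} (Theorem~\ref{thm:pca}), and with no such hypothesis after changing one threshold (Theorem~\ref{thm:patient}).

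Several ingredients come from earlier work. The use of rounds in which one player acts alone, both to follow a path to stability and to force a sample, is from \cite{LRMJ}. Our path is the two-phase best-response path of Ackermann et al.\ \cite{AGMRV}, adapted to rejected players who keep proposing. Best-response paths appear in other learning dynamics in \cite{ES,SFM}. Exponential potentials are standard in drift analysis \cite{Hajek}, and the sample count is the usual one for UCB \cite{ACF}. The simplification comes from putting the distance and the slips into one potential.

\section{Setting}\label{sec:setting}

The market has players $p_1,\dots,p_N$ and arms $a_1,\dots,a_K$, with $K\ge\max(N,2)$. Player $p_i$ ranks the arms by distinct unknown means $\mu_i^k$, and $\Delta>0$ is a lower bound on the difference between any two means of one player. Arm $a_k$ ranks the players by a strict order $\succ_k$. Everyone prefers any partner to none. In round $t$ each player proposes to an arm $A_i(t)$, each arm with a proposal accepts one proposer, who then \emph{holds} it, and the matching is announced.

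The successive rewards of $p_i$ from $a_k$ form an i.i.d.\ sequence with mean $\mu_i^k$. They are $\sigma$-sub-Gaussian, meaning that $\E e^{s(X-\mu_i^k)}\le e^{\sigma^2s^2/2}$ for all real $s$. The unit-variance Gaussian rewards of \cite{PD} have $\sigma=1$. All reward sequences and random choices are independent. If the pair has been matched $n=n_i^k(t)$ times before round $t$, with average reward $\hat\mu_i^k$, then
\[
\UCB_i^k(t)=\hat\mu_i^k+c_t(n),\qquad c_t(n)=\sqrt{\frac{3\ln t}{2n}}.
\]
Both quantities are $\infty$ when $n=0$.

All the algorithms use random delays with a parameter $\lambda\in(0,1)$. The first proposals are uniformly random. Before round $t\ge2$, each player computes an \emph{intended arm} $B_i(t)$ from the past, breaking ties arbitrarily. Then, independently, it \emph{updates} to $A_i(t)=B_i(t)$ with probability $1-\lambda$, and repeats $A_i(t-1)$ otherwise. A given player is the only one to update with probability
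\[
\eps=(1-\lambda)\lambda^{N-1}.
\]

As in \cite{LRMJ}, convergence to stability is measured by $U_T$, the number of rounds $t\le T$ whose matching is unstable. In a stable round no player has a lower mean reward than in the player-pessimal stable matching. A bound on $U_T$ therefore also bounds the cumulative player-pessimal regret, up to the range of the mean rewards. In almost sure bounds, the constant in $O(\cdot)$ may depend on the instance, the parameters and the run.

\begin{definition}[Best Response]
Let $A=(A_1,\dots,A_N)$ be a profile of proposals. Arm $a_k$ is \emph{closed} to $p_i$ if some $p_j\succ_kp_i$ proposes to it, and \emph{open} to $p_i$ otherwise. The \emph{best response} $\beta_i(A)$ is the open arm that $p_i$ truly likes best. The profile is \emph{stable} if $\beta(A)=A$.
\end{definition}

At most $N-1$ arms are closed to a player, so $\beta_i(A)$ exists and is among its $N$ favorite arms. A stable profile has no conflict, since a contested arm is closed to one of its proposers. It has no blocking pair, since the arm in such a pair is open to the player. So it yields a stable matching, however the arms make their decisions.

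\begin{definition}[Settled Round]
A round $t\ge2$ is \emph{settled} if $A(t-1)$ is stable and $B(t)=\beta(A(t-1))$. We write $V_T$ for the number of unsettled rounds among $2,\dots,T$.
\end{definition}

An unstable round is followed by an unsettled one, so $U_T\le1+V_T$.

\paragraph{APCK Model and CA-UCB}
We keep the three model names of \cite{PD}. In the APCK model the orders $\succ_k$ are common knowledge, and each arm accepts its favorite proposer. A player running CA-UCB intends the arm with the largest UCB among those open to it in $A(t-1)$. The guarantee given in \cite{LRMJ} is
\begin{equation}\label{eq:old}
\E U_T=O\bigl(N^5K^2\eps^{-N^4-1}\log T\,(\Delta^{-2}\log T+1)\bigr).
\end{equation}
We quote it only for comparison.

\section{APKP Model and OCA-UCB}

In the APKP model the arms still accept their favorite proposers, but the players do not know the orders $\succ_k$. Under OCA-UCB, a player who loses $a_k$ to $p_j$ records the pair $(j,k)$. Its \emph{plausible set} in round $t$ omits $a_k$ exactly when $a_k$ was held in round $t-1$ by some $p_j$ for which $(j,k)$ is recorded. It intends the plausible arm with the largest UCB. CA-UCB is the same algorithm, except that $p_i$ starts with every pair $(j,k)$ such that $p_j\succ_kp_i$ on record. The following theorem is proved in Appendix~\ref{app:oca}.

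\begin{theorem}[Common Guarantee for OCA-UCB and CA-UCB]\label{thm:oca}
For either algorithm, arbitrary preferences and every $T\ge2$,
\[
\E U_T\le\Bigl(\frac2\eps\Bigr)^{2N^2+1}\Bigl[1+N^2K+\frac{NK}{\Delta^2}\Bigl(24\ln T+64\sigma^2\sum_{t=2}^Tt^{-3/(4\sigma^2)}\Bigr)\Bigr].
\]
Moreover, for every $\sigma$, almost surely $U_T=O(\log T)$.
\end{theorem}

If $\sigma^2\le3/4$, as for rewards in $[0,1]$, the bracket is at most $1+N^2K+72NK\Delta^{-2}\ln T$. For $N\ge2$ we have $\eps\le1/4$, so $(2/\eps)^{2N^2+1}\le\eps^{-N^4-1}$. The theorem thus improves \eqref{eq:old} by a factor $\log T$ and lowers the exponent from order $N^4$ to order $N^2$. By rescaling the rewards, the same holds for $\sigma=1$ if the radius is widened to $\sqrt{2\ln t/n}$.

\paragraph{Unit-Variance Rewards}
For $\sigma=1$ and the radius $c_t(n)$ used in \cite{PD}, the theorem gives $O(\log T)$ almost surely and $O(T^{1/4})$ in expectation. The second exponent cannot be improved, even for CA-UCB. This is a known effect of small exploration constants \cite{SAE}. Take one player and two unit-variance Gaussian arms with means $\mu^1>\mu^2$. With probability $T^{-3/4-o(1)}$, the player starts at $a_1$, receives less than $\mu^2-1-c_T(1)$, and updates in round 2. Independently, with constant probability, every running average of $a_2$ exceeds $\mu^2-1$. The player then stays at $a_2$ through round $T$, so $\E U_T\ge T^{1/4-o(1)}$. Hence \eqref{eq:old} itself requires a radius suited to the noise.

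\section{APU Model and PCA-UCB}\label{sec:apu}

In the APU model the order $\succ_k$ comes from distinct unknown means $\nu_k^i$. Each match also gives the arm a $\sigma$-sub-Gaussian reward, from an i.i.d.\ sequence of its own for that player. Since rejection pays zero, we take the players' means to be positive, as they are in the experiments of \cite{PD}. We decrease $\Delta$ so that it is also at most every $\mu_i^k$ and every difference between two means of one arm. Let $\mu_{\max}=\max_{i,k}\mu_i^k$. We follow the description of PCA-UCB in Section 4 of the revised version of \cite{PD}.

\paragraph{Arms' Choice of Players:}
For each player, an arm keeps the interval $[\LCB,\UCB]$ of radius $c_t(n)$ around its average reward from that player. If some proposers have never been sampled, they are the \emph{candidates}. Otherwise the \emph{leader} is a proposer with the largest UCB, and the candidates are the proposers whose intervals meet the leader's. The arm accepts a uniformly random candidate.

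\paragraph{Players' Choice of Arms:}
Consider the earlier rounds in which $p_i$ and $p_j$ both proposed to $a_k$. Let $w=w_{ij}^k$ count those won by $p_i$, and let $\ell=\ell_{ij}^k$ count those won by $p_j$. (The proofs also apply if some wins go unobserved.) For a nondecreasing threshold $h(t)\ge0$ and a parameter $\kappa\ge1$, put
\[
\hat P_{ij}^k(t)=\begin{cases}1,&w+\ell\le h(t),\\[.5ex] \dfrac{w}{w+\ell},&\text{otherwise,}\end{cases}
\qquad\qquad
f(x)=\min\Bigl\{1,\frac{1-e^{-\kappa x}}{1-e^{-\kappa/2}}\Bigr\}.
\]
Player $p_i$ gives $a_k$ the \emph{weight} $f(\hat P_{ij}^k(t))$ if another player $p_j$ held it in round $t-1$, and weight 1 otherwise. It intends the arm with the largest \emph{score}, which is weight times UCB, with $0\cdot\infty=0$. The algorithm of \cite{PD} is the case $h=0$.

\medskip
The theorem ``Identical Execution to CA-UCB'' of \cite{PD} asserts that this algorithm eventually behaves as CA-UCB does, with probability tending to one. The obstacle is that $f(0)=0$ for every $\kappa$, so a single unlucky loss can be final.

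\begin{theorem}[Deadlock]\label{thm:deadlock}
Let $h=0$ and $N=K=2$, let the rewards be unit-variance Gaussians, and let $p_1$ and $a_1$ rank each other first. For every $\lambda$ and $\kappa$, with probability at least a positive constant independent of $\kappa$, the unstable matching $\{p_1a_2,\,p_2a_1\}$ occurs in every round $t\ge5$.
\end{theorem}

Pessimism of this sort is the only way in which convergence can fail.

\begin{definition}[Pessimistic Round]
Let $q=1-\Delta/(4\mu_{\max})$. Round $t$ is \emph{pessimistic} if $f(\hat P_{ij}^k(t))<q$ for some triplet with $p_i\succ_kp_j$. We write $\Pi_T$ for the number of pessimistic rounds up to $T$.
\end{definition}

\begin{theorem}[Convergence up to Pessimism]\label{thm:pca}
Almost surely $V_T=O(\log T+h(T)+\Pi_T)$. In particular, the original PCA-UCB has $U_T=O(\log T)$ on almost every run with finitely many pessimistic rounds.
\end{theorem}

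The argument in \cite{PD} works on the following event. From some round $T_0$ onward the arms decide correctly, and in round $T_0$ every estimate $\hat P_{ij}^k$ with $p_i\succ_kp_j$ is at least $1/2-\eta$, where $\eta<1/2$ and $\kappa$ is chosen large. Choose $\kappa$ so that $f(1/2-\eta)\ge q$. On this event those estimates never decrease after $T_0$, so $\Pi_T\le T_0$ and Theorem~\ref{thm:pca} gives convergence.

Pessimism can also be prevented, by making the players wait longer before they trust their estimates. The confidence bonus on win estimates in the 2023 version of \cite{PD} has a similar purpose.

\begin{theorem}[Convergence with a Growing Threshold]\label{thm:patient}
Let $h(t)=\ln^2t$. For every $\lambda$ and $\kappa$, almost surely $U_T=O(\log^2T)$. In all but $O(\log^2T)$ of the first $T$ rounds there is no conflict, and each player intends an arm that CA-UCB could choose given the same reward estimates and previous matching.
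\end{theorem}

These three theorems are proved in Appendix~\ref{app:pca}.

\section{Conclusion and Future Work}

For any algorithm with random delays, the number of unstable rounds is controlled by the number of slips. This proves convergence for CA-UCB and OCA-UCB together, and it shows what PCA-UCB needs in order to converge. The constant in Theorem~\ref{thm:oca} is still exponential in $N^2$, and we do not know its true order. It would also be useful to count slips for the Thompson sampling variant in \cite{PD}.

\appendix

\section{Full Proof of Convergence of OCA-UCB}\label{app:oca}

\subsection{Preliminaries}

We begin with two routine probability estimates. Call round $t$ \emph{accurate} if, for each reward sequence and every $n\ge1$, the average of its first $n$ terms is within $\Delta/4+c_t(n)$ of its mean. In an accurate round, an index built from $n\ge0$ samples with mean $\mu$ satisfies
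\begin{equation}\label{eq:acc}
\mu-\Delta/4\ \le\ \UCB\ \le\ \mu+\Delta/4+2c_t(n).
\end{equation}

\begin{lemma}[Accuracy]\label{lem:acc}
With $m$ reward sequences, round $t$ is inaccurate with probability at most $64m\sigma^2\Delta^{-2}t^{-3/(4\sigma^2)}$. Almost surely, only finitely many rounds are inaccurate.
\end{lemma}

\begin{proof}
By the sub-Gaussian tail bound and a union bound, the probability is at most
\[
2m\sum_{n\ge1}e^{-n(\Delta/4+c_t(n))^2/(2\sigma^2)}
\le2m\,t^{-3/(4\sigma^2)}\sum_{n\ge1}e^{-n\Delta^2/(32\sigma^2)}
\le64m\sigma^2\Delta^{-2}t^{-3/(4\sigma^2)}.
\]
This tends to zero, so almost surely some round is accurate. All later rounds are then accurate, since $c_t(n)$ increases with $t$.
\end{proof}

\begin{lemma}[Summing a Drift]\label{lem:sum}
Let $(\F_t)$ be a filtration, let $X_t$ be $\F_t$-measurable, and let $v_t\in\{0,1\}$ be $\F_{t-1}$-measurable. Suppose that $|X_t|\le bv_t$ and $\E[X_t\mid\F_{t-1}]\ge\delta v_t$ for constants $b\ge\delta>0$. Then $\delta\,\E\sum_{t\le T}v_t\le\E\sum_{t\le T}X_t$, and almost surely $\delta\sum_{t\le T}v_t\le2\sum_{t\le T}X_t+O(1)$.
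\end{lemma}

\begin{proof}
For the first claim, take expectations and sum. For the second, let $\theta=\delta/(2b^2)$. Since $e^{-y}\le1-y+y^2$ for $|y|\le1$, we have $\E[e^{-\theta X_t}\mid\F_{t-1}]\le e^{-\theta\delta v_t/2}$. So $\exp\bigl(\theta\sum_{t\le T}(\delta v_t/2-X_t)\bigr)$ is a nonnegative supermartingale, and hence almost surely bounded.
\end{proof}

\subsection{From Unstable Rounds to Slips}

A \emph{move} replaces one player's proposal by its best response. Let $d(A)$ be the least number of moves that turn $A$ into a stable profile.

\begin{lemma}[Short Path]\label{lem:path}
Every profile has $d(A)\le2N^2$.
\end{lemma}

\begin{proof}
Every move goes to one of the mover's $N$ favorite arms. So it suffices to reach a stable profile in two phases, in each of which no player moves to the same arm twice. Call $p_i$ \emph{placed} if $A_i$ is open to it, and \emph{content} if $A_i=\beta_i(A)$.

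\emph{Phase 1.} While some placed player is not content, move it. Its old arm was open, so it strictly prefers the new one. Thus no player repeats an arm, and the phase ends with every placed player content.

\emph{Phase 2.} While some player is not placed, move it. The arm that it leaves keeps its best proposer, so an arm that is closed to a player never reopens. Players leave only closed arms, so again no player repeats an arm. After each move all placed players are content. Indeed, the mover is content, and any other placed player was already placed and content and has gained no open arm. The phase ends with every player placed, and therefore content.
\end{proof}

Round $t\ge2$ is a \emph{slip} if exactly one player $p_i$ updates and $B_i(t)\ne\beta_i(A(t-1))$. Let $M_T$ be the number of slips up to round $T$.

\begin{lemma}[Potential]\label{lem:pot}
Whatever rules determine the intended arms and the arms' decisions,
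\[
\E U_T\le(2/\eps)^{2N^2+1}(1+\E M_T),\qquad\text{and almost surely}\quad V_T=O(1+M_T).
\]
\end{lemma}

\begin{proof}
Let $\gamma=\eps/2$ and $L=2N^2$, and define
\[
Z_t=\gamma^{d(A(t))}+M_t/\gamma.
\]
The first term lies in $(0,1]$, and the second never decreases. Let $\F_{t-1}$ contain everything that precedes the delay coins of round $t$, including $B(t)$. Condition on $\F_{t-1}$, and write $A=A(t-1)$, $d=d(A)$ and $X_t=Z_t-Z_{t-1}$. There are three cases.
\begin{enumerate}
\item Some $B_i(t)\ne\beta_i(A)$. With probability $\eps$ only $p_i$ updates, which is a slip. So $X_t$ has mean at least $\eps/\gamma-1=1$.
\item $B(t)=\beta(A)$ and $d\ge1$. With probability $\eps$ only the first mover of a shortest path updates, and the distance falls to $d-1$. So $X_t$ has mean at least $\eps\gamma^{d-1}-\gamma^d=\gamma^d$, which is at least $\gamma^L$ by Lemma~\ref{lem:path}.
\item The round is settled. Nobody moves or slips, so $X_t=0$.
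\end{enumerate}
Apply Lemma~\ref{lem:sum} with $\delta=\gamma^L$, $b=1+1/\gamma$, and $v_t$ the indicator that round $t$ is unsettled. Since $\sum_{t=2}^TX_t\le1+M_T/\gamma$, we obtain the almost sure claim and
\[
\E U_T\le1+\E V_T\le1+\gamma^{-L}(1+\E M_T/\gamma)\le\gamma^{-L-1}(1+\E M_T).\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{thm:oca}}

It remains to count slips. Suppose that $p_i$ slips in an accurate round $t\le T$, choosing $a_k$ instead of its best response $a_{k^*}$. All other players repeat their proposals. Open and closed refer to $A(t-1)$.

\paragraph{Case 1: $a_k$ is closed to $p_i$.}
Its holder $p_j\succ_kp_i$ wins again, and $p_i$ records $(j,k)$. This record is new, because $a_k$ was plausible. So there are at most $KN(N-1)/2$ such slips.

\paragraph{Case 2: $a_k$ is open to $p_i$.}
Then $p_i$ is accepted and gains a sample, and $\mu_i^k\le\mu_i^{k^*}-\Delta$. Records are always true, so the open arm $a_{k^*}$ was plausible. By \eqref{eq:acc}, with $n=n_i^k(t)$,
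\[
\mu_i^{k^*}-\Delta/4\le\UCB_i^{k^*}(t)\le\UCB_i^k(t)\le\mu_i^k+\Delta/4+2c_t(n).
\]
Hence $c_t(n)\ge\Delta/4$, so $n\le24\Delta^{-2}\ln T$. There are at most $NK(1+24\Delta^{-2}\ln T)$ such slips.

\paragraph{Putting it together.}
On every run,
\[
M_T\le N^2K+24NK\Delta^{-2}\ln T+\#\{2\le t\le T:\ t\text{ is inaccurate}\}.
\]
Lemma~\ref{lem:acc} with $m=NK$ bounds the last term, both in expectation and almost surely. Both claims now follow from Lemma~\ref{lem:pot} and $U_T\le1+V_T$.\qed

\section{Full Proof of Convergence of PCA-UCB}\label{app:pca}

\subsection{Preliminaries for the Arms}

Accuracy now refers to all $2NK$ reward sequences. An arm \emph{errs} if it accepts a proposer other than its favorite one. Let $Y_T$ be the number of rounds up to $T$ in which some arm errs.

\begin{lemma}[Few Errors by Arms]\label{lem:arms}
However the players propose, almost surely $Y_T=O(\log T)$.
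\end{lemma}

\begin{proof}
Fix $a_k$. Call $p_j$ \emph{fresh} in round $t$ if $n_j^k(t)\le96\Delta^{-2}\ln t$. A player who is not fresh has radius less than $\Delta/8$.

Suppose that the round is accurate and no candidate is fresh. Then every proposer has been sampled, and the leader $p_r$ is a candidate. For any proposer $p_i$ and candidate $p_j$, the arm's indices satisfy
\[
\nu_k^i-\Delta/4\le\UCB_i\le\UCB_r<\LCB_r+\Delta/4\le\UCB_j+\Delta/4<\nu_k^j+3\Delta/4,
\]
by \eqref{eq:acc}. Thus $\nu_k^i<\nu_k^j+\Delta$, so $p_j$ is the favorite proposer and the arm does not err.

Let $v_t$ indicate that some candidate is fresh, and let $X_t$ indicate that a fresh player is accepted. Then $X_t\le v_t$, and given the past and the proposals of round $t$, the mean of $X_t$ is at least $v_t/N$. Each acceptance adds a sample, so $\sum_{t\le T}X_t\le N(1+96\Delta^{-2}\ln T)$. Lemma~\ref{lem:sum} gives $\sum_{t\le T}v_t=O(\log T)$ almost surely. Sum over the arms and add the finitely many inaccurate rounds.
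\end{proof}

\subsection{Proof of Theorem \ref{thm:deadlock}}

Suppose that the players' rewards lie in $(2,3)$ in round 1 and in $(1,2)$ in rounds 2--4, and that the arms' rewards lie in $(0,1)$ in rounds 1--2. Consider the following history.
\begin{enumerate}
\item Player $p_1$ proposes to $a_1$, and $p_2$ to $a_2$.
\item Both update. Each has an unsampled arm of weight 1, so they exchange arms.
\item Only $p_1$ updates. It has one sample of each arm and returns to $a_1$, where its reward was higher. The two intervals of $a_1$ overlap, since $c_3(1)>1$, and $a_1$ accepts $p_2$. Now $\hat P_{12}^1=0$.
\item Both update. Player $p_1$ gives $a_1$ score 0 and goes to the free arm $a_2$. So does $p_2$, who has a higher average and fewer samples there. The intervals of $a_2$ overlap, and it accepts $p_1$. Now $\hat P_{21}^2=0$.
\item Only $p_2$ updates. It gives $a_2$ score 0 and goes to the free arm $a_1$.
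\end{enumerate}
These rewards and this history have positive probability, independent of $\kappa$. A Gaussian random walk with positive drift stays positive forever with positive probability. So we may also require that all partial sums of the remaining rewards of $p_1$ from $a_2$, and of $p_2$ from $a_1$, are positive. From round 6 onward, each player then gives its own arm a positive score and the other arm score 0. By induction nobody moves again, although $p_1$ and $a_1$ block the matching.\qed

\medskip
On this event $\UCB_1^1(t)\to\infty$ while $\UCB_1^2(t)$ stays bounded almost surely, so CA-UCB would send $p_1$ to $a_1$ for all large $t$. The arms' rewards in round 5 are unrestricted. We can therefore also make both arms' intervals disjoint and correctly ordered in round 6, so assuming that the intervals separate at some time does not rescue the claim.

The same event contradicts the theorem ``Finite-Time Learning of Arms' Preferences'' of \cite{PD}. Each arm has just one sample of one player, so its intervals overlap for all large $t$, whereas the failure probability stated there tends to zero. Lemma~\ref{lem:arms} takes the place of that theorem.

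\subsection{Proof of Theorem \ref{thm:pca}}

By Lemma~\ref{lem:pot}, it suffices to show that $M_T=O(\log T+h(T)+\Pi_T)$ almost surely. Discard round $t$ if it is inaccurate or pessimistic, or if an arm errs in round $t-1$ or $t$. By Lemmas~\ref{lem:acc} and~\ref{lem:arms}, this removes $\Pi_T+O(\log T)$ rounds.

Suppose that $p_i$ slips in a remaining round $t\le T$, choosing $a_k$ instead of its best response $a_{k^*}$. In round $t-1$ the arm $a_{k^*}$ was free, held by $p_i$, or held by a player whom it ranks below $p_i$. Its weight is therefore at least $q$. The score of $a_k$ is at least that of $a_{k^*}$, so by \eqref{eq:acc},
\begin{equation}\label{eq:score}
\text{score of }a_k\ \ge\ q(\mu_i^{k^*}-\Delta/4)\ \ge\ \mu_i^{k^*}-\Delta/2\ \ge\ \Delta/2.
\end{equation}

\paragraph{Case 1: $a_k$ is closed to $p_i$.}
Its holder $p_j\succ_kp_i$ wins again, so $\ell=\ell_{ij}^k$ increases by one. We bound its value before the increase. Either $\ell\le h(T)$, or the weight of $a_k$ is $f(w/(w+\ell))$. In the second case \eqref{eq:score} forces $w\ge1$. Each win of $p_i$ over $p_j$ at $a_k$ was an error by the arm and gave $p_i$ a sample, so $w\le Y_T$ and $w\le n_i^k(t)$. Also $f(x)\le Cx$ with $C=\kappa/(1-e^{-\kappa/2})$. Now \eqref{eq:score} and \eqref{eq:acc} give
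\[
w+\ell\le\frac{2C}{\Delta}\,w\,\UCB_i^k(t)\le\frac{2C}{\Delta}\Bigl(Y_T(\mu_{\max}+\Delta/4)+\sqrt{6Y_T\ln T}\Bigr)=O(\log T).
\]
So each triplet $(i,j,k)$ accounts for at most $h(T)+O(\log T)$ such slips.

\paragraph{Case 2: $a_k$ is open to $p_i$.}
Then $p_i$ gains a sample, and $\mu_i^k\le\mu_i^{k^*}-\Delta$. Weights lie in $[0,1]$, so \eqref{eq:score} implies $\UCB_i^k(t)\ge\mu_i^k+\Delta/2$. By \eqref{eq:acc} the radius is at least $\Delta/8$, so $n_i^k(t)\le96\Delta^{-2}\ln T$. Each pair $(i,k)$ accounts for $O(\log T)$ such slips.\qed

\subsection{Proof of Theorem \ref{thm:patient}}

Let $p_i\succ_kp_j$. Every loss counted by $\ell=\ell_{ij}^k$ was an error by $a_k$. By Lemma~\ref{lem:arms}, almost surely $\ell\le Y_t<h(t)/2$ for all large $t$. For such $t$, either $w+\ell\le h(t)$ and $\hat P_{ij}^k(t)=1$, or $w+\ell>h(t)$ and $\hat P_{ij}^k(t)>1/2$. In both cases $f(\hat P_{ij}^k(t))=1$. So only finitely many rounds are pessimistic, and Theorem~\ref{thm:pca} gives $U_T\le1+V_T=O(\log^2T)$.

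In a settled round, the previous stable matching is repeated without conflict. If the round is also late enough, every open arm has weight 1. The intended arm is open and has the largest score, so it has the largest UCB among the open arms. This is the rule of CA-UCB.\qed

\end{document}
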